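# A representer theorem for the centers in the extended Ritz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the extended Ritz method is applied to learning from data, a regularized empirical error is minimized over linear combinations of $n$ kernel units with free centers. It is asked for which kernels the centers can be confined, without loss, to the affine hull of the inputs, for all samples and all regularization parameters. The question is answered for continuous kernels on convex subsets of $\mathbb R^d$ with nonempty interior, $d\ge2$, that satisfy an identifiability condition at the degree $n$ considered. Neither differentiability nor invariance is assumed. Up to a positive weight and a projective change of variables, the only such kernels are the Gaussian and $(1+x\cdot y)^q$ on $\mathbb R^d$, and $(1-x\cdot y)^{-\lambda}$ on the open unit ball. They correspond to the Euclidean, elliptic, and hyperbolic geometries. Under the same assumptions, no kernel allows the affine hull to be replaced with the convex hull. For every non-Gaussian scale mixture of Gaussians, there are problems in which one center outside the hull outperforms any prescribed number of centers inside it, by any prescribed factor.

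## 1 Introduction

By the Representer Theorem, the regularized empirical error of a sample of size $m$ is minimized by a combination of $m$ kernel units centered at the inputs. For large samples, one has to work with $n\ll m$ units. Kůrková and Sanguineti [7, Section 7] treated this task as an instance of the extended Ritz method and estimated the resulting error (see also [8]). Their basis consists of the units centered at *all* points of the domain. So it is natural to ask whether anything is left of the Representer Theorem's statement about where the centers lie.

The affine hull of the inputs is an obvious candidate. When it has dimension $k$, confining the centers to it lowers the number of unknowns from $n(d+1)$ to $n(k+1)$. As $k<m$, the number $d$ of variables then plays no role.

Free centers have been studied in regularization networks [11], reduced set methods [3], [12], and nonlinear approximation [6]. For a radial kernel and one center $z$, the stationarity condition has the form $\sum_i\beta_i(z-x_i)=0$; see [11], [12]. This places $z$ in the affine hull, provided that $\sum_i\beta_i\ne0$. We shall see that this proviso cannot be ignored. The *stabilizers* that admit the classical Representer Theorem were characterized by Argyriou, Micchelli, and Pontil [1] and by Dinuzzo and Schölkopf [4]. There the number of units is unrestricted and the kernel is arbitrary. We know of no characterization of the *kernels* for which optimal centers can be located when the number of units is bounded.

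We give such a characterization for continuous kernels on convex domains of dimension $d\ge2$, under an identifiability condition. For $n=1$ and a compact domain, the condition only requires that no two units are proportional. It holds for all $n$ for the usual translation-invariant kernels. If, at one degree $n$ where it holds, the affine hull suffices for all samples and regularization parameters, then the normalized kernel has absolute value
$$e^{-r^2/2},\qquad \cos^q r,\qquad\text{or}\qquad \cosh^{-\lambda}r,$$
where $r$ is a Euclidean, elliptic, or hyperbolic distance, resp. The domain is determined too. Conversely, for these kernels the affine hull suffices at every degree.

The converse is elementary: it is the Pythagorean theorem of the three geometries. Related identities occur in O'Hagan's characterization of separable covariances [10] and in the work of Kurose [9] and Wong [14] on smooth divergences of constant curvature. The main task is to prove necessity from continuity alone. We show that the logarithm of the quotient of two units is locally constant along a family of lines. Three units then give a linear web of the kind classified by Graf and Sauer [5]. We adapt a classical moment argument for the converse of Abel's theorem (see [2]) to functions that are merely continuous and may be constant on open sets.

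Section 2 fixes notation and assumptions. Section 3 defines the hull property and verifies it for the three families. Section 4 contains the geometric argument, and Section 5 the characterization. Section 6 treats translation-invariant kernels, and Section 7 discusses the scope of the results.

## 2 Preliminaries

Throughout, $d\ge2$ and $\Omega\subseteq\mathbb R^d$ is convex with nonempty interior. A *kernel* is a continuous, symmetric, positive semidefinite function $K:\Omega\times\Omega\to\mathbb R$. Its reproducing kernel Hilbert space is $(\mathcal H,\|\cdot\|)$, and $K_z=K(z,\cdot)$ is the *unit* with *center* $z$. When $K_z\neq0$, we write $k_z=K_z/\|K_z\|$ and $\kappa(x,y)=\langle k_x,k_y\rangle$.

For $\Sigma\subseteq\mathbb R^d$, let $G_\Sigma=\{K_z:z\in\Sigma\cap\Omega\}$, and let $\mathrm{span}_nG_\Sigma$ be the set of linear combinations of $n$ of its elements. By $P_\Sigma$ we denote the orthogonal projection onto $\mathrm{cl\,span}\,G_\Sigma$. Thus $P_\Sigma f$ is the only element of this subspace that agrees with $f$ on $\Sigma\cap\Omega$.

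For a sample $(x_i,y_i)\in\Omega\times\mathbb R$, $i=1,\dots,m$, and $\gamma>0$, the regularized empirical error is
$$\mathcal E_\gamma(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|^2 .$$

A kernel is called *$n$-identifiable* if it satisfies two conditions.

- **(I1)** Any $4n-2$ units with distinct centers are linearly independent.
- **(I2)** If $\sum_{i=1}^nw_{ji}K_{z_{ji}}\to\sum_{i=1}^nw_iK_{z_i}$ in $\mathcal H$ as $j\to\infty$, where the $z_i$ are distinct and the $w_i$ are nonzero, then, after renumbering, $z_{ji}\to z_i$ for every $i$.

The following table describes three families of kernels $F(x\cdot y)$ on domains $\Omega_F$. Here $q$ is a positive integer, $\lambda>0$, and $r$ is the distance from $x$ to $y$ in the corresponding geometry. The elliptic and hyperbolic spaces are taken in their projective models, where geodesics are straight.

| type | $F(t)$ | $\Omega_F$ | $\epsilon$ | $\lvert\kappa(x,y)\rvert$ |
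|---|---|---|---|---|
| Euclidean | $e^t$ | $\mathbb R^d$ | $0$ | $e^{-r^2/2}$ |
| elliptic | $(1+t)^q$ | $\mathbb R^d$ | $1$ | $\cos^qr$ |
| hyperbolic | $(1-t)^{-\lambda}$ | open unit ball | $-1$ | $\cosh^{-\lambda}r$ |

In all three cases, wherever the terms are defined,
$$F(\alpha+\beta)=F(\alpha)\,F\!\left(\frac{\beta}{1+\epsilon\alpha}\right).\tag{2.1}$$

We call $K$ a *constant-curvature kernel* if
$$K(x,y)=\varrho(x)\varrho(y)\,F(\xi(x)\cdot\xi(y)),\tag{2.2}$$
where $F$ is from the table, $\varrho$ is positive and continuous, and $\xi$ is a projective transformation mapping $\Omega$ onto $\Omega_F$. For the first two types, this forces $\Omega=\mathbb R^d$ and $\xi$ affine. For the third, $\Omega$ is the interior of an ellipsoid or of an elliptic paraboloid. Gaussian kernels are of Euclidean type.

**Proposition 2.1** *The following hold:*

*(i) if $\Omega$ is compact and any two units with distinct centers are linearly independent, then $K$ is $1$-identifiable;*

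*(ii) constant-curvature kernels are $1$-identifiable;*

*(iii) if $K(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}d\sigma(\omega)$, where the finite measure $\sigma$ dominates a positive multiple of Lebesgue measure on some open ball, then $K$ is $n$-identifiable for every $n$;*

*(iv) a kernel on an open set $U$ that is real analytic near every point of the diagonal is real analytic on $U\times U$.*

**Proof.** (i) Let $w_jK_{z_j}\to wK_z\ne0$. The $w_j$ are bounded, so every limit point $z'$ of $\{z_j\}$ satisfies $wK_z\in\mathbb RK_{z'}$. Hence $z'=z$.

(ii) This follows from the last column of the table.

(iii) For $f=\sum w_iK_{z_i}$, put $\hat f(\omega)=\sum w_ie^{\mathrm i\omega\cdot z_i}$. Then $\|f\|=\|\hat f\|_{\mathcal L_2(\sigma)}$, which gives (I1).

Let $f_j\to f$ be as in (I2), and let $e$ be a vector for which the numbers $e\cdot z_i$ are distinct. Let $\pi_j$ be a polynomial of degree $n$ with roots $e\cdot z_{j1},\dots,e\cdot z_{jn}$ and a coefficient vector of norm one. Then $\pi_j(-\mathrm i\partial_e)\hat f_j=0$. Passing to the limit in distributions on the ball, we get $\pi(-\mathrm i\partial_e)\hat f=0$ for every limit point $\pi$ of $\{\pi_j\}$. So $\pi$ has the $n$ roots $e\cdot z_i$, and the roots of $\pi_j$ converge to them. As this holds for a dense open set of vectors $e$, the centers are bounded and converge to the $z_i$.

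(iv) The map $x\mapsto K_x$ is infinitely differentiable, with $\|\partial^\alpha K_x\|^2=\partial_x^\alpha\partial_y^\alpha K(x,y)|_{y=x}$ [13, Lemma 4.34 and Corollary 4.36]. By Cauchy's estimates, locally $\|\partial^\alpha K_x\|\le C^{|\alpha|+1}\alpha!$. So this map is analytic, and so is $\langle K_x,K_y\rangle$. □

## 3 The extended Ritz method and the affine hull of the data

We say that $K$ has the *hull property of degree $n$* if, for every sample and every $\gamma>0$,
$$\inf_{f\in\mathrm{span}_nG_L}\mathcal E_\gamma(f)=\inf_{f\in\mathrm{span}_nG_\Omega}\mathcal E_\gamma(f),\tag{3.1}$$
where $L$ is the affine hull of $x_1,\dots,x_m$. Infima are used because argminima need not exist. Constant-curvature kernels have this property for a wider class of problems.

**Theorem 3.1** *Let $K$ be a constant-curvature kernel and $L$ be the affine hull of $x_1,\dots,x_m\in\Omega$. Let $\Phi(f)=V(f(x_1),\dots,f(x_m),\|f\|)$, where $V$ is continuous and nondecreasing in its last argument. Let $M$ be either $\mathcal H$ or a closed ball of positive radius centered at zero. Then, for every $n$:*

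*(i) $\Phi$ has the same infimum over $M\cap\mathrm{span}_nG_L$ as over $M\cap\mathrm{span}_nG_\Omega$;*

*(ii) if $K$ is of Euclidean or hyperbolic type and $V$ is strictly increasing in its last argument, every argminimum over $M\cap\mathrm{span}_nG_\Omega$ belongs to $\mathrm{span}_nG_L$.*

**Proof.** We show that $P_L$ maps units to multiples of units. This statement is not affected by $\varrho$ and $\xi$, so let $K(x,y)=F(x\cdot y)$.

Write $L=x_0+Y$, where $Y$ is a linear subspace and $x_0\perp Y$. Let $z_Y$ be the orthogonal projection of $z\in\Omega$ onto $Y$. If $1+\epsilon z\cdot x_0\ne0$, put
$$u=x_0+\frac{1+\epsilon|x_0|^2}{1+\epsilon z\cdot x_0}\,z_Y .$$
In the hyperbolic case, the Cauchy–Schwarz inequality gives $z\cdot x_0+|z_Y|\sqrt{1-|x_0|^2}<1$, and so $|u|<1$. Thus $u\in L\cap\Omega$ in all cases. By (2.1), for $x_0+v\in L\cap\Omega$,
$$K_z(x_0+v)=F(z\cdot x_0)\,F\!\left(\frac{z_Y\cdot v}{1+\epsilon z\cdot x_0}\right)=\frac{F(z\cdot x_0)}{F(|x_0|^2)}\,K_u(x_0+v).$$
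Hence $P_LK_z\in\mathbb RK_u$.

The projection $P_L$ preserves the values $f(x_i)$ and strictly decreases the norm unless $P_Lf=f$. This proves both statements for the Euclidean and hyperbolic types. For the elliptic type, the centers with $1+z\cdot x_0=0$ are excluded. They lie in a hyperplane, so they can be avoided by an arbitrarily small perturbation of $f$, followed by a rescaling into $M$. □

For the converse, we pass from the optimization problem to the projections $P_\Sigma$. As in [1], this is done by letting $\gamma$ tend to zero.

**Lemma 3.2** *Let $\emptyset\ne\Sigma\subseteq\Omega$, $f\in\mathcal H$, and $C\ge1$. Suppose that $\inf_{\mathrm{span}_nG_\Sigma}\mathcal E_\gamma\le C\,\mathcal E_\gamma(f)$ for all $\gamma>0$ and all samples with $x_i\in\Sigma$ and $y_i=f(x_i)$. Then there are $h_j\in\mathrm{span}_nG_\Sigma$ converging weakly to $P_\Sigma f$, with $\limsup\|h_j\|^2\le C\|f\|^2$.*

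**Proof.** Let $\{x_i\}$ be dense in $\Sigma$. Use its first $j$ points and $\gamma=j^{-2}$. As $\mathcal E_\gamma(f)=\gamma\|f\|^2$, there is $h_j\in\mathrm{span}_nG_\Sigma$ with $\mathcal E_\gamma(h_j)\le\gamma(C\|f\|^2+1/j)$. This gives the bound on the norms, as well as $|h_j(x_i)-f(x_i)|^2=O(1/j)$ for each $i$. The units $K_{x_i}$ span a dense subspace of $\mathrm{cl\,span}\,G_\Sigma$, so weak convergence follows. □

## 4 Functions that are constant along chords

In this section, $B_R$ is the open disc of radius $R$ centered at $0\in\mathbb R^2$. A *chord* of a disc is its nonempty intersection with a line. A continuous function on a disc is *ruled* if every point lies on a chord on which the function is constant. Such a chord is a *level chord*. A ruled function may be nowhere differentiable, or constant on some open sets.

**Lemma 4.1** *There is an absolute constant $R$ with the following property. Let at most ten functions $\phi_i$ be ruled on $B_R$ and nonconstant on $B_1$, and let $I=(-10,10)$. Then, after a rotation of the coordinates, there are functions $\theta_i:I\to[-7,7]$, Lipschitz with constant $1/2$, such that*
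$$\phi_i(s,t+s\theta_i(t))=\phi_i(0,t),\qquad |s|<1,\ t\in I.\tag{4.1}$$

**Proof.** For each $i$, choose two level chords that meet $B_1$ and carry different values. Choose the second coordinate axis at an angle of at least $\pi/20$ from the first chord of every pair.

Two disjoint chords of $B_R$ that meet $B_{100}$ make an angle $O(1/R)$. Every level chord of $\phi_i$ is disjoint from one of the two chosen ones, which are disjoint from each other. As $\cot(\pi/20)<7$, for large $R$ all level chords meeting $B_{100}$ have slopes in $[-7,7]$.

Fix $\phi=\phi_i$, and put $f=\phi(0,\cdot)$ on $I'=(-30,30)$. This function is nonconstant. Let $S$ be the set of points of $I'$ that belong to no nondegenerate interval on which $f$ is constant. Outside $S$, $f$ takes only countably many values. So $S\neq\emptyset$, and $f$ is constant on every component of $I'\setminus\mathrm{cl}\,S$.

For $t\in S$, let $\theta(t)$ be the slope of a level chord through $(0,t)$. Suppose that the chords chosen for $t<t'$ meet at an abscissa in $[-2,2]$. Then a level chord through any point between $(0,t)$ and $(0,t')$ meets one of them. So $f$ is constant on $[t,t']$, which is impossible. Hence $|\theta(t)-\theta(t')|\le|t-t'|/2$. Extend $\theta$ to $I'$ with the same bound and Lipschitz constant. By continuity, the identity (4.1) holds for $t\in I'\cap\mathrm{cl}\,S$.

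Now let $t\in I$ lie in a component $J$ of $I'\setminus\mathrm{cl}\,S$. A level chord through $(s,t+s\theta(t))$ meets the second axis at some $t'\in I'$. If $t'\in J$, then (4.1) holds. Otherwise, an endpoint $t''\in\mathrm{cl}\,S$ of $J$ lies between $t$ and $t'$. Since $t\mapsto t+s\theta(t)$ is increasing, the chord meets the level segment through $(0,t'')$. So its value is $f(t'')=f(t)$. □

Each map $(s,t)\mapsto(s,t+s\theta_i(t))$ in (4.1) is a homeomorphism onto an open set containing $B_1$. The next lemma shows that a linear relation among three ruled functions either is degenerate or forces differentiability.

**Lemma 4.2** *In the setting of Lemma 4.1, let $\phi_1+\phi_2+\phi_3=0$ and $f_i=\phi_i(0,\cdot)$. Then one of the following holds:*

*(i) every point of $B_1$ near which $\phi_1$ is not constant lies on a chord of $B_1$ on which all three functions are constant;*

*(ii) $\theta_1,\theta_2,\theta_3$ are pairwise distinct at every point of $I$, their sum is an affine function, and there is a constant $A\ne0$ such that*
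$$f_i'=A\Big/\prod_{j\ne i}(\theta_i-\theta_j),\qquad i=1,2,3.\tag{4.2}$$

**Proof.** For Lipschitz functions $\chi$ with compact support in $I$, define
$$\Lambda_i(\chi)=-\int\chi'f_i,\qquad\mu_j(\chi)=\sum_{i=1}^3\Lambda_i(\theta_i^j\chi).$$
Clearly $\mu_0=0$. For $\psi\in C_c^\infty(I)$ and small $|s|$, (4.1) and a change of variable give
$$0=\sum_i\int\psi(v)\phi_i(s,v)\,dv=\sum_i\int\psi(t+s\theta_i(t))\,(1+s\theta_i'(t))\,f_i(t)\,dt .$$
The $j$th derivative of the last expression at $s=0$ is $\sum_i\int(\psi^{(j-1)}\theta_i^j)'f_i$. Thus $\mu_j(\psi^{(j-1)})=0$ for $j\ge1$. Therefore there are constants $A,A_0,A_1$ with
$$\mu_1(\chi)=0,\qquad\mu_2(\chi)=A\int\chi,\qquad\mu_3(\chi)=\int(A_0+A_1t)\chi(t)\,dt .$$
These identities extend from smooth to Lipschitz $\chi$ by mollification.

Put $\Theta=(\theta_1-\theta_2)(\theta_1-\theta_3)$. Expanding the product in powers of $\theta_i$, we obtain
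$$\Lambda_1(\Theta\chi)=\sum_i\Lambda_i\big((\theta_i-\theta_2)(\theta_i-\theta_3)\chi\big)=\mu_2(\chi)=A\int\chi .\tag{4.3}$$
So $f_1'=A/\Theta$ on every interval where $\Theta\ne0$.

Suppose that $A=0$. If $\phi_1$ is not constant near $(s,t+s\theta_1(t))$, then $f_1$ is not constant near $t$, and so $\Theta(t)=0$. The corresponding level segment of $\phi_1$ is then a level segment of $\phi_2$ or $\phi_3$, hence of both. This is (i).

Suppose that $A\neq0$ and $\Theta(t_0)=0$. Take $\chi(t)=\max(0,1-|t-t_0|/\delta)$. The derivative of $\Theta\chi$ is bounded uniformly in $\delta$, so
$$\Lambda_1(\Theta\chi)=-\int(\Theta\chi)'\,(f_1-f_1(t_0))=o(\delta).$$
By (4.3), the left-hand side equals $A\delta$, a contradiction. So $\Theta$ has no zeros, and (4.2) follows by symmetry in the indices. Finally,
$$0=\sum_i\Lambda_i\Big(\chi\prod_{j=1}^3(\theta_i-\theta_j)\Big)=\mu_3(\chi)-\mu_2\big((\theta_1+\theta_2+\theta_3)\chi\big).$$
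Hence $A(\theta_1+\theta_2+\theta_3)=A_0+A_1t$. □

For $\tau\ne0$, let $\Psi_\tau(t)=(1+\tau t)^{1/\tau}$, and let $\Psi_0(t)=e^t$.

**Theorem 4.3** *Let $U\subset\mathbb R^2$ be an open disc centered at zero. Let $D:U\times U\to[0,\infty)$ be continuous and symmetric, and vanish exactly on the diagonal. Suppose that $\phi_{ab}=D(\cdot,a)-D(\cdot,b)$ is ruled on $U$ for all $a,b\in U$. Then there are $\tau\in\mathbb R$, a linear form $\ell$, and an inner product $Q$ such that, for $x,y$ near zero,*
$$e^{D(x,0)+D(y,0)-D(x,y)}=\Psi_\tau\!\left(\frac{Q(x,y)}{(1+\ell(x))(1+\ell(y))}\right).\tag{4.4}$$

**Proof.** By rescaling, let $U=B_R$, with $R$ from Lemma 4.1. All points below belong to $B_1$. For $a\ne b$, we have $\phi_{ab}(a)<0<\phi_{ab}(b)$. So Lemmas 4.1 and 4.2 apply to the relations $\phi_{ab}+\phi_{bc}+\phi_{ca}=0$.

*Step 1: for $a\ne b$, each level set of $\phi_{ab}$ in $B_1$ is a chord.*

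Choose a point $p$ near which $\phi_{ab}$ is not constant. Only one level chord $T$ of $B_1$ passes through $p$. Indeed, if there were two, every level chord through a nearby point would meet one of them, and $\phi_{ab}$ would be constant near $p$.

Take distinct $c,c'\in T\setminus\{a,b\}$. The function $\phi_{ca}-\phi_{c'a}=\phi_{cc'}$ is not constant on $T$, so we may assume that $\phi_{ca}$ is not. Thus Lemma 4.2 (i) fails for $(\phi_{ab},\phi_{bc},\phi_{ca})$. By (4.2), $\phi_{ab}(0,\cdot)$ is strictly monotone, and the claim follows from (4.1).

*Step 2: for noncollinear $a,b,c$, Lemma 4.2 (ii) holds.*

Otherwise, there are $x\ne x'$ with $\phi_{ab}(x)=\phi_{ab}(x')$ and $\phi_{ca}(x)=\phi_{ca}(x')$. The symmetry of $D$ gives
$$\phi_{ab}(x)-\phi_{ab}(x')=\phi_{xx'}(a)-\phi_{xx'}(b).$$
So $\phi_{xx'}$ has the same value at $a,b,c$, contrary to Step 1.

*Step 3: the slopes are affine.*

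Take five points, labelled $1,\dots,5$, no three of which are collinear. Apply Lemma 4.1 to the ten pairs, and denote the slopes by $\theta_{ij}=\theta_{ji}$. By Step 2, every sum $S_{ijk}=\theta_{ij}+\theta_{jk}+\theta_{ki}$ is affine. Since
$$6\theta_{12}=2(S_{123}+S_{124}+S_{125}+S_{345})-(S_{134}+S_{135}+S_{145}+S_{234}+S_{235}+S_{245}),$$
the slope $\theta_{12}$ is affine. By symmetry, so are the others.

*Step 4: the form of $\phi_{ab}$.*

Complete a noncollinear triple to five points as in Step 3. In the notation of Lemma 4.2, $\theta_i(t)=\alpha_i+\beta_it$, with $|\beta_i|\le1/2$. By (4.1), on $B_1$,
$$\phi_i(s,v)=f_i\!\left(\frac{v-\alpha_is}{1+\beta_is}\right).$$
The affine functions $\Delta_{ij}=\theta_i-\theta_j$ have no zeros in $I$, and $\Delta_{12}+\Delta_{23}+\Delta_{31}=0$. Hence the constant $W=\Delta_{12}'\Delta_{31}-\Delta_{12}\Delta_{31}'$ is invariant under cyclic permutations of the indices. By (4.2), $f_1'=-A/(\Delta_{12}\Delta_{31})$, and cyclically. There are two cases.

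- If $W\ne0$, then $f_1=-(A/W)\log|\Delta_{12}/\Delta_{31}|+\text{const}$, and cyclically. So each $\phi_i$ has the form $\lambda\log(g/h)$. Here $g,h$ are nonproportional affine functions, positive on $B_1$, and $\lambda=|A/W|$ is common to all three.
- If $W=0$, then the $\Delta_{ij}$ are proportional, and each $\phi_i$ is a quotient $g/h$ of affine functions, with $h>0$ on $B_1$. The three denominators are proportional. Otherwise one of the polar lines in the projective plane would occur only once, and the sum could not vanish.

The poles and residues of the rational differential $d\phi_{ab}$ determine which case occurs. They also determine $\lambda$ in the first case and the polar line in the second. Any two pairs of distinct points can be joined by a chain of nondegenerate triangles with common sides. So the case, and the number $\lambda$ or the polar line, are the same for all pairs.

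*Step 5: conclusion.*

In the first case, write $\phi_{y0}=\lambda\log(g_y/h_y)+\text{const}$ for $y\ne0$, with $g_y(0)=h_y(0)=1$. For $y\ne y'$, the function $g_yh_{y'}/(h_yg_{y'})$ is a multiple of $e^{\phi_{yy'}/\lambda}$, so it is a quotient of affine functions. Unique factorization of the homogenized polynomials gives $g_y=g_{y'}$ or $h_y=h_{y'}$. A family of pairs, any two of which agree in one coordinate, has a constant coordinate. So, changing the sign of $\lambda$ if necessary, we may assume that $h_y$ does not depend on $y$.

In both cases, write the common denominator as $1+\ell$, and put $\zeta(x)=x/(1+\ell(x))$. The left-hand side of (4.4) equals $e^{\phi_{y0}(0)-\phi_{y0}(x)}$. Hence it has the form $\Psi_\tau(\zeta(x)\cdot\eta(y))$ for some vector $\eta(y)$, with $\tau=-1/\lambda$ in the first case and $\tau=0$ in the second.

By symmetry, $\zeta(x)\cdot\eta(y)=\zeta(y)\cdot\eta(x)$. Taking for $x$ two linearly independent points, we see that $\eta$ is a linear function of $\zeta$. Thus $\zeta(x)\cdot\eta(y)=Q(\zeta(x),\zeta(y))$, where $Q$ is bilinear and symmetric. Setting $y=x\ne0$ shows that $Q$ is positive definite. □

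## 5 Characterization of kernels with the hull property

The first lemma reduces the hull property of degree $n$ to a local statement about single units.

**Lemma 5.1** *Let $K$ be $n$-identifiable, and let (3.1) hold for all $\gamma>0$ and all samples with collinear inputs. Let $o\in\mathrm{int}\,\Omega$, and let $\Pi$ be a two-dimensional plane through $o$. Then $D=-\log\kappa$ satisfies the assumptions of Theorem 4.3 on a disc in $\Pi$ centered at $o$.*

**Proof.** Let $U\subset\mathrm{int}\,\Omega$ be a closed ball centered at $o$ such that $\kappa>0$ on $U\times U$. We claim that there is an open ball $U'\subset U$ centered at $o$ such that, for every $z\in U'$ and every line $L$ meeting $U'$,
$$P_Lk_z=c\,k_u\quad\text{for some }u\in L\cap U\text{ and }c\ne0.\tag{5.1}$$

Suppose not. Then (5.1) fails for points $z_\nu\to o$ and lines $L_\nu=x_\nu+\mathbb Re_\nu$, where $x_\nu\to o$ and the unit vectors $e_\nu$ converge to some $e$. Choose distinct small nonzero numbers $t_2,\dots,t_n,t_2',\dots,t_n'$. Surround $o$, the points $o+t_ie$, and the points $o+t_i'e$ by pairwise disjoint closed balls $U_1$, $U_i$, and $U_i'$, resp., all contained in $U$. Put
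$$f_\nu=k_{z_\nu}+\sum_{i=2}^nk_{x_\nu+t_ie_\nu},\qquad f=k_o+\sum_{i=2}^nk_{o+t_ie}.$$
Then $f_\nu\to f$ and $\|f_\nu-P_{L_\nu}f_\nu\|\le\|k_{z_\nu}-k_{x_\nu}\|\to0$.

For fixed $\nu$, Lemma 3.2 with $C=1$ gives $h_j\in\mathrm{span}_nG_{L_\nu}$ converging weakly to $P_{L_\nu}f_\nu$, with
$$\limsup_j\|h_j-P_{L_\nu}f_\nu\|^2\le\|f_\nu\|^2-\|P_{L_\nu}f_\nu\|^2=\|f_\nu-P_{L_\nu}f_\nu\|^2 .$$
By (I2), for large $\nu$ and then large $j$, the function $h_j$ has one center in each of $U_1,\dots,U_n$. By (I1) and compactness, the Gram matrices of such $n$-tuples are uniformly invertible, so the weights are bounded. Passing to a subsequence, we express $P_{L_\nu}f_\nu$ by $n$ units with centers in $U_1\cap L_\nu,\dots,U_n\cap L_\nu$.

Consequently, $P_{L_\nu}k_{z_\nu}$ is a combination of at most $2n-1$ units, one centered in $U_1\cap L_\nu$ and the others in $U_2\cup\dots\cup U_n$. The numbers $t_i'$ give a second such expression, with $U_i'$ in place of $U_i$ for $i\ge2$. By (I1), both expressions reduce to their terms centered in $U_1$. As $\|P_{L_\nu}k_{z_\nu}\|\to1$, (5.1) holds for large $\nu$. This contradiction proves the claim.

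By (I1), the point $u=u_L(z)$ in (5.1) is unique. It depends continuously on $L$. Indeed, $U$ is compact, $|c|\le1$, and the identity $\kappa(z,\cdot)=c\,\kappa(u,\cdot)$ on $L\cap\Omega$ passes to limits.

Fix $a,b,p\in U'\cap\Pi$. On the circle of unit directions $e$ of $\Pi$, the function
$$e\mapsto\big(u_{p+\mathbb Re}(a)-u_{p+\mathbb Re}(b)\big)\cdot e$$
is continuous and odd, so it has a zero. On the corresponding line through $p$, the functions $\kappa(a,\cdot)$ and $\kappa(b,\cdot)$ are proportional. Thus $D(\cdot,a)-D(\cdot,b)$ is ruled on $U'\cap\Pi$. Finally, $D>0$ off the diagonal by (I1). □

The second lemma, based on Prony's method, serves to determine the domain.

**Lemma 5.2** *Let $K(x,y)=F(x\cdot y)$ on $\Omega\subseteq\Omega_F$, with $q\ge2n-1$ in the elliptic case. Let $L$ be a line, $\Sigma\subseteq L\cap\Omega$ be a nondegenerate interval, $u_1,\dots,u_n\in L\cap\Omega_F$ be distinct, and $w_1,\dots,w_n$ be nonzero. If a bounded sequence in $\mathrm{span}_nG_\Sigma$ converges pointwise on $\Sigma$ to $\sum_iw_iF(u_i\cdot x)$, then all $u_i$ belong to $\mathrm{cl}\,\Sigma$.*

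**Proof.** Parameterize $L$ as $x_0+se$, with $|e|=1$ and $x_0\perp e$, and let $s_i$ be the parameter of $u_i$. We have $F(|x_0|^2+ss')=\sum_lc_l(ss')^l$, where all $c_l\ge0$ and $c_l>0$ for $l\le2n-1$. So the kernel on $L\cap\Omega_F$ is the inner product of the vectors $v(s)=(\sqrt{c_l}\,s^l)_l$ in $\ell_2(\{l:c_l>0\})$. By analyticity, the vectors corresponding to points of $\Sigma$ span a dense subspace.

The given sequence therefore corresponds to vectors $\sum_iw_{ji}v(s_{ji})$ that converge weakly to $\sum_iw_iv(s_i)$. In particular, the moments $m_{j,l}=\sum_iw_{ji}s_{ji}^l$ converge to $m_l=\sum_iw_is_i^l$ for $l\le2n-1$.

The coefficients of $\prod_i(s-s_{ji})=s^n+\sum_{l<n}a_{j,l}s^l$ satisfy
$$\sum_{l<n}m_{j,k+l}\,a_{j,l}=-m_{j,k+n},\qquad k=0,\dots,n-1.$$
The limiting matrix has determinant $\prod_iw_i\prod_{i<i'}(s_i-s_{i'})^2\ne0$. So these polynomials converge to $\prod_i(s-s_i)$, and their roots converge to the $s_i$. □

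We can now state the main result.

**Theorem 5.3** *Let $d\ge2$, $\Omega\subseteq\mathbb R^d$ be convex with nonempty interior, $n$ be a positive integer, and $K$ be a continuous $n$-identifiable kernel on $\Omega$. The following are equivalent:*

*(i) $K$ has the hull property of every degree;*

*(ii) $K$ has the hull property of degree $n$;*

*(iii) (3.1) holds at degree $n$ for all $\gamma>0$ and all samples with collinear inputs;*

*(iv) $K$ is a constant-curvature kernel.*

**Proof.** The implications (i) ⇒ (ii) ⇒ (iii) are trivial, and (iv) ⇒ (i) follows from Theorem 3.1. Assume (iii), and translate $\Omega$ so that $0\in\mathrm{int}\,\Omega$.

*Step 1: the local form.* Near zero, put $E(x,y)=\kappa(x,y)/(\kappa(x,0)\kappa(y,0))$. Then
$$\kappa(x,y)=\frac{E(x,y)}{\sqrt{E(x,x)E(y,y)}}.\tag{5.2}$$
By Lemma 5.1 and Theorem 4.3, on each plane $\Pi$ through zero, $E$ is locally given by the right-hand side of (4.4). In particular, the restriction of $\kappa$ to $\Pi$ is analytic near $(0,0)$. The same argument applies at every point of $\Pi\cap\mathrm{int}\,\Omega$. So, by Proposition 2.1 (iv), $\kappa$ is analytic on $(\Pi\cap\mathrm{int}\,\Omega)^2$.

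For $0\ne e\in\Pi$, the coefficients of $st$, $s^2t$, and $s^2t^2$ in $\log E(se,te)$ are
$$Q(e,e),\qquad-Q(e,e)\ell(e),\qquad Q(e,e)\ell(e)^2-\tfrac\tau2Q(e,e)^2 .$$
So $Q(e,e)$, $\ell(e)$, and $\tau$ do not depend on the choice of the plane containing $e$. Any two vectors lie in a common plane. Therefore $\tau$ is a single number, $\ell$ is linear on $\mathbb R^d$, and, by the parallelogram law, $Q$ is an inner product on $\mathbb R^d$.

*Step 2: the global form.* We show that (2.2) holds with a projective transformation $\xi$ mapping $\Omega$ into $\Omega_F$.

Let $\tau>0$. As $E$ is positive semidefinite, so is $(1+\tau st)^{1/\tau}$ for small $s,t$. Its derivatives $\partial_s^j\partial_t^j$ at zero are then nonnegative, which forces $q=1/\tau$ to be an integer. The function
$$b(x,y)=(1+\ell(x))(1+\ell(y))+\tau Q(x,y)$$
is the restriction of an inner product on $\mathbb R^{d+1}$ to $\{1\}\times\mathbb R^d$. So it is a positive multiple of $1+\xi(x)\cdot\xi(y)$, with $\xi$ an affine bijection. By (5.2) and analytic continuation in each plane through zero,
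$$\kappa(x,y)=\left(\frac{b(x,y)}{\sqrt{b(x,x)b(y,y)}}\right)^q$$
on $\mathrm{int}\,\Omega$, and by continuity on $\Omega$. This is (2.2) with $F$ elliptic. The functions $F(z\cdot x)$ on a line span a space of dimension at most $q+1$, so (I1) gives $q\ge4n-3\ge2n-1$.

Let $\tau\le0$, and consider the open convex set $O=\{x:\sqrt{-\tau Q(x,x)}<1+\ell(x)\}$. Put $\xi(x)=Tx/(1+\ell(x))$, where the linear map $T$ satisfies $Tx\cdot Ty=Q(x,y)$ if $\tau=0$, and $Tx\cdot Ty=-\tau Q(x,y)$ if $\tau<0$. Take $F$ Euclidean in the first case and hyperbolic, with $\lambda=-1/\tau$, in the second. Then $\xi(O)\subseteq\Omega_F$, and as before (2.2) holds on $O\cap\Omega$.

If $\Omega\not\subseteq O$, there is $x\in\Omega\cap\partial O$. For fixed $s\in(0,1)$, (2.2) gives $\kappa(tx,sx)\to0$ as $t\uparrow1$. So $\kappa(x,sx)=0$ for all such $s$, which contradicts continuity and $\kappa(x,x)=1$. Hence $\Omega\subseteq O$.

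*Step 3: $\xi$ maps $\Omega$ onto $\Omega_F$.* By Lemma 3.2, for every line $L$ meeting $\Omega$ and every $f\in\mathrm{span}_nG_\Omega$, the function $P_Lf$ is the weak limit of a sequence in $\mathrm{span}_nG_L$. This statement is not affected by $\varrho$ and $\xi$. So we may assume that $K(x,y)=F(x\cdot y)$ and that $\Omega\subseteq\Omega_F$ is convex.

Suppose that $\Omega\ne\Omega_F$. Then $\partial\Omega$ meets $\Omega_F$. Take $x\in\mathrm{int}\,\Omega$ close to a point of this intersection, and let $p\in\Omega_F$ be a point of $\partial\Omega$ nearest to $x$. Every direction $e$ with $e\cdot(x-p)>0$ leads from $p$ into $\mathrm{int}\,\Omega$. The form
$$g(e,e')=(1+\epsilon|p|^2)\,e\cdot e'-\epsilon\,(p\cdot e)(p\cdot e')$$
is positive definite. Perturbing two opposite vectors orthogonal to $x-p$, we find two such inward directions with $g(e,e')<0$.

Let $L=p+\mathbb Re$ and $\chi(z)=z\cdot e/(1+\epsilon z\cdot p)$. The differential of $\chi$ at $p$ is a positive multiple of $g(e,\cdot)$. So, for $z=p+\delta e'\in\Omega$ with $\delta>0$ small, there is $u=p-\delta'e\in\Omega_F$, with $\delta'>0$ small, such that $\chi(u)=\chi(z)$. By (2.1), on $L\cap\Omega$ the unit $K_z$ is a nonzero multiple of $y\mapsto F(u\cdot y)$.

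Let $f=K_z+\sum_{i=2}^nK_{u_i}$, with distinct $u_i\in L\cap\Omega$. Lemma 5.2, applied to the sequence converging weakly to $P_Lf$, gives $u\in\mathrm{cl}\,\Omega$. Then $p$ lies strictly between a point of $\mathrm{cl}\,\Omega$ and a point of $\mathrm{int}\,\Omega$. So $p\in\mathrm{int}\,\Omega$, a contradiction. □

Together with Proposition 2.1 (ii), the theorem shows that the $1$-identifiable kernels with the hull property of every degree are exactly the constant-curvature kernels. It also excludes two plausible variants of the Representer Theorem.

**Corollary 5.4** *Under the assumptions of Theorem 5.3:*

*(i) there are a sample and $\gamma>0$ for which confining the $n$ centers to the convex hull of the inputs strictly increases the infimum of $\mathcal E_\gamma$;*

*(ii) if $\Omega$ is compact, $K$ does not have the hull property of degree $n$.*

**Proof.** (i) Otherwise $K$ has the hull property of degree $n$, so it is a constant-curvature kernel. Take a line $L$, a closed nondegenerate segment $\Sigma\subset L\cap\Omega$, and distinct $u_1,\dots,u_n\in(L\cap\Omega)\setminus\Sigma$. Lemma 3.2 applies to $\Sigma$ and $f=\sum_iK_{u_i}$. After removing $\varrho$ and $\xi$, its conclusion contradicts Lemma 5.2.

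(ii) The domains of constant-curvature kernels are not compact. □

By Proposition 2.1 (i), statement (ii) with $n=1$ covers every strictly positive definite Mercer kernel on a convex body. For a Gaussian kernel, the only obstruction is that the projection of a center may leave the body.

## 6 Application to translation-invariant kernels

For the usual translation-invariant kernels, identifiability is automatic and the degree can be arbitrary.

**Theorem 6.1** *Let $d\ge2$, and let $K(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}d\sigma(\omega)$ be a kernel on $\mathbb R^d$, where $\sigma$ dominates a positive multiple of Lebesgue measure on some open ball. Then $K$ has the hull property of at least one degree if and only if $K(x,y)=c\,e^{-|T(x-y)|^2/2}$, with $c>0$ and $T$ an invertible matrix. In that case, it has the hull property of every degree.*

**Proof.** By Proposition 2.1 (iii), Theorem 5.3 applies for every $n$. The hyperbolic type is excluded because $\Omega=\mathbb R^d$, and the elliptic type because $\mathcal H$ is infinite-dimensional. As $K(x,x)$ is constant, $K$ is a multiple of $\kappa$. □

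In particular, the hull property fails at every degree for the Laplace, Matérn, and inverse multiquadric kernels. These kernels are scale mixtures of Gaussians. For such mixtures, the loss cannot be bounded uniformly over all problems, even if more units are allowed.

**Theorem 6.2** *Let $d\ge2$ and $K(x,y)=\int_0^\infty e^{-s|x-y|^2/2}d\nu(s)$ on $\Omega=\mathbb R^d$, where $\nu$ is a probability measure on $(0,\infty)$ that is not a point mass. For every positive integer $N$ and every $C\ge1$, there are $\gamma>0$ and a sample, with inputs on a line $L$ and outputs in $[0,1]$, such that*
$$\inf_{f\in\mathrm{span}_NG_L}\mathcal E_\gamma(f)>C\inf_{f\in\mathrm{span}_1G_\Omega}\mathcal E_\gamma(f).$$

**Proof.** Let $e_1,e_2$ be orthonormal, $L=\mathbb Re_1$, and $z=e_2$. If the statement fails, Lemma 3.2 gives a sequence $h_j\in\mathrm{span}_NG_L$ converging weakly to $P_LK_z$. Put
$$p_a(\omega)=\int_0^\infty e^{-sa^2/2}(2\pi s)^{-1/2}e^{-\omega^2/(2s)}d\nu(s),$$
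so that $K(te_1,ae_2)=\int e^{\mathrm it\omega}p_a(\omega)\,d\omega$.

The assignment $K_{te_1}\mapsto e^{\mathrm it\omega}$ extends to an isometry $h\mapsto\hat h$ of $\mathrm{cl\,span}\,G_L$ into $\mathcal L_2(p_0\,d\omega)$. By uniqueness of the Fourier transform, it maps $P_LK_z$ to $\psi=p_1/p_0$. Since $p_0$ is positive and continuous on $(0,\infty)$, we have $\hat h_j\to\psi$ there in the sense of distributions.

Each $\hat h_j$ is annihilated by $\pi_j(-\mathrm i\,d/d\omega)$, where $\pi_j$ has degree $N$, only real roots, and a coefficient vector of norm one. Passing to a subsequence, we get $\pi(-\mathrm i\,d/d\omega)\psi=0$ on $(0,\infty)$, where $\pi\neq0$ has no nonreal roots. As $0<\psi<1$, it follows that $\psi$ is a finite trigonometric sum on $(0,\infty)$.

On the other hand, $\psi(\omega)$ is the mean of $e^{-s/2}$ under the probability measure proportional to $s^{-1/2}e^{-\omega^2/(2s)}d\nu(s)$. So $\psi'(\omega)$ is the covariance of $e^{-s/2}$ and $-\omega/s$ under this measure. For $\omega>0$, the first function is strictly decreasing in $s$ and the second is strictly increasing. Since $\nu$ is not a point mass, $\psi'(\omega)<0$. A trigonometric sum is almost periodic and cannot be strictly decreasing on a half-line, so we have a contradiction. □

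The left-hand side in Theorem 6.2 is also a lower bound for every method that selects $N$ centers among the inputs.

## 7 Discussion

The classical Representer Theorem holds for every kernel, because orthogonal projection preserves the linear space over which one minimizes. In the extended Ritz method, the projection also has to respect the number of units. For identifiable kernels in at least two variables, Theorem 5.3 shows that this requirement determines the kernel. The Gaussian and polynomial kernels, two standard choices in learning, are two of the three solutions.

The restriction $d\ge2$ is necessary. For $e^{-|x-y|}$ on the real line, a unit centered outside an interval is proportional, on that interval, to the unit centered at the nearer endpoint. So even the convex hull of the inputs suffices there.

The necessity proofs use arbitrarily small regularization parameters and arbitrarily large samples. They do not describe the kernels for which (3.1) holds at one fixed $\gamma$, and Theorem 6.2 gives no bound on the size of its sample. We also do not know whether condition (I2) can be omitted.
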